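# The optimal rate of estimation of the Hurst index of a fractional diffusion observed at stopping times

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar equation driven by fractional Brownian motion is observed without error at times that may depend on its path, with gaps at most $\delta$. The noise is multiplicative with Hurst index $H>1/2$, or additive with any $H$. For a positive diffusion coefficient, we construct an estimator of $H$ whose error is of order $\delta^{H/(2H+1)}$ in probability, simultaneously for all such sets of times. If $H\ne1/2$, this worst-case rate cannot be improved even when the times are stopping times produced by a known rule. The same holds for the noise intensity when $H\neq1/2$ is known, whereas for $H=1/2$ stopping times preserve the rate $\delta^{1/2}$. The lower bound comes from a coupling under which two solutions with different parameters meet, with high probability, in every interval of length $\delta$.

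## 1. Introduction

Let $X$ solve the equation
$$
X_t=\xi+\int_0^t f(X_s)\,ds+\sigma\int_0^t g(X_s)\,dB^H_s,\qquad t\in[0,1], \tag{1}
$$
where $B^H$ is a fractional Brownian motion (fBm), $\xi\in\mathbb R$, $\sigma>0$, and $f$ is Lipschitz. We always assume one of the following conditions.

**(M)** $1/2<H<1$, and $g$ has a bounded derivative which is $\alpha$-Hölder for some $\alpha\in(1/H-1,1]$. The last integral in (1) is a pathwise Riemann–Stieltjes integral.

**(A)** $0<H<1$ and $g\equiv1$.

In both cases (1) has a unique solution whose paths are Hölder of every order less than $H$ (see [17] for (M)). We write $\theta=(H,\sigma)$, denote by $\mathbf P_\theta$ the law of $X$, and put $\Sigma=\sigma^2\int_0^1g^2(X_s)\,ds$.

By a *partition* we mean a finite set $\pi\subset[0,1]$ containing $0$. It need not contain $1$. Its diameter $|\pi|$ is the longest gap in $\pi\cup\{1\}$. The data are the pairs $(t,X_t)$, $t\in\pi$.

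For uniform partitions with $n$ intervals, Kubilius and Mishura [13] estimated $H$ by a ratio of quadratic variations, in the manner of Istas and Lang [12], and gave the almost sure rate $n^{-1/4}(\ln n)^{1/4+\beta}$, $\beta>0$. Central limit theorems for estimators of $H$ in such equations are proved in [3], [14] and [20]. In particular, [20] gives the rate $n^{-1/2}$ for the second-order ratio estimator when the coefficients are smooth and nondegenerate. This rate is optimal for fBm with unknown scale [4]. Irregular deterministic partitions are treated in [2], random times independent of the process in [1], and pathwise estimation along balanced refining partitions in [5].

Observations are often triggered by the process itself, so the natural assumption is that they occur at stopping times. For Brownian diffusions, realized variance still converges at the rate $|\pi|^{1/2}$, although its limit law changes [9], [15]. Much less is known for fBm. Das, Łochowski, Matsuda and Perkowski [6] proved that its $1/H$-variation converges along level crossings, and conjectured that the limit differs from the usual one when $H\ne1/2$. Along arbitrary path-dependent partitions, even the quadratic variation of Brownian motion depends on the partitions [7].

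The goal of this paper is to find the best rate that can be guaranteed when the partition depends on the path and $|\pi|\le\delta$. It is
$$
\rho=\rho_\delta=\delta^{H/(2H+1)}.
$$
On the event $\Sigma>0$, a ratio estimator computed from a sparse subsample attains this rate in probability for all partitions at once, without knowledge of $f$, $g$ or $\sigma$. Our main result is the converse. If $g>0$ and $H\ne1/2$, there are stopping times for which no estimator does better in the local minimax sense, even if $f$, $g$ and the sampling rule are known. The same is true for $\sigma$ when $H$ is known. Thus Brownian motion is the only fBm whose scale can be estimated at the rate $\delta^{1/2}$ from every sample taken at stopping times. The exponent $1/4$ of [13] also reappears: it is the best exponent valid for all $H\in(1/2,1)$ in this problem.

Passing to a coarser scale is a familiar remedy for observation noise [10], [22], and the upper bound uses the same idea. The lower bound uses Le Cam's two-point method [19]. Coupling fractional equations by shifting the underlying Wiener process goes back to Hairer [11]. Here such a shift only brings two solutions close together. To make them meet, we also rearrange the Wiener process on short intervals without changing its law. When $H\ne1/2$, the memory of fBm makes the two solutions cross *after* each rearrangement has been completed. The crossing time is then a stopping time for each solution separately.

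Section 2 collects preliminary estimates. Section 3 gives the rate of convergence along arbitrary partitions. Section 4 constructs the coupling. Section 5 contains the main result and its consequence for slightly perturbed uniform partitions. Section 6 treats the case $H=1/2$.

## 2. Preliminaries

Throughout, $\|\cdot\|_p$ is the norm in $L^p(\Omega)$ and $[\cdot]_\gamma$ is the $\gamma$-Hölder seminorm on $[0,1]$. The letter $m\ge2$ denotes a power of two, and
$$
\Delta^{(2)}_{k,m}x=x_{(k+1)/m}-2x_{k/m}+x_{(k-1)/m},\qquad 1\le k<m .
$$
Constants $C$ may change from line to line and never depend on $m$ or $\delta$. We put $M=\rho^{-2}$, so that
$$
M^{-1/2}=(M\delta)^H=\rho . \tag{2}
$$

### 2.1. Increments of the solution

Fix $\gamma\in(0,H)$ with $\gamma>H-1/2$. Under (M), require also that $2\gamma>H+1/2$ and $\gamma(1+\alpha)>1$. We denote by $\Lambda$ any random variable bounded by a locally bounded function of $[B^H]_\gamma$. Then $[X]_\gamma\le\Lambda$, by the a priori estimate of [17] under (M) and by Gronwall's lemma under (A).

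**Lemma 1.** *For all $s,t,k,m$,*
$$
|X_t-X_s|\le\Lambda\big(|B^H_t-B^H_s|+|t-s|\big),\qquad
\big|\Delta^{(2)}_{k,m}X-\sigma g(X_{k/m})\Delta^{(2)}_{k,m}B^H\big|\le\Lambda m^{-H-1/2}.
$$

**Proof.** The drift term is Lipschitz in time. Its second difference equals $\int_{k/m}^{(k+1)/m}(f(X_u)-f(X_{u-1/m}))\,du$, which is bounded by $\Lambda m^{-1-\gamma}$. This settles (A). Under (M), the Love–Young inequality [21] gives, for $y\in[s,t]$,
$$
\Big|\int_s^t\big(g(X_u)-g(X_y)\big)\,dB^H_u\Big|\le C[g(X)]_\gamma[B^H]_\gamma(t-s)^{2\gamma}.
$$
Both claims follow, since $2\gamma>H+1/2>1$. ∎

### 2.2. The Volterra representation of fractional Brownian motion

We use the following facts from [8] and [16]. Put $a=H-1/2$ and
$$
k_a(t,s)=s^{-a}\Big[t^a(t-s)^a-a\int_s^tu^{a-1}(u-s)^a\,du\Big],\qquad 0<s<t, \tag{3}
$$
with $k_a(t,s)=0$ for $s\ge t$. This kernel is homogeneous of degree $a$. If $W$ is a Wiener process, then $B^H_t=c_H\int_0^tk_a(t,s)\,dW_s$ is an fBm, where $c_H$ is a smooth positive function of $H$. The processes $B^H$ and $W$ generate the same completed filtration.

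The operator $K_Hu(t)=c_H\int_0^tk_a(t,s)u(s)\,ds$ is an isometry of $L^2[0,1]$ onto the Cameron–Martin space $\mathcal H$ of $B^H$. For every $t$, the restrictions of $u$ and $K_Hu$ to $[0,t]$ determine each other.

Let $(e_i)$ be a smooth orthonormal basis of $L^2[0,1]$. Put $\mathcal Kw=\sum_i(\int e_i\,dw)K_He_i$ for those continuous paths $w$ for which the series converges uniformly. By the Itô–Nisio theorem, $\mathcal KW=B^H$ a.s. Whenever $\mathcal Kw$ is defined,
$$
\mathcal K\Big(w+\int_0^\cdot u\Big)=\mathcal Kw+K_Hu\qquad\text{for all }u\in L^2[0,1]. \tag{4}
$$

**Lemma 2.** *Let $H\ne1/2$, and let $B^H$ and $B^{H'}$ be built from the same $W$. For $H'$ in a neighbourhood of $H$,*
$$
\sup_{t\ge0}\big\|(B^{H'}_{t+1}-B^{H'}_t)-(B^H_{t+1}-B^H_t)\big\|_2\le C|H'-H|.
$$

**Proof.** Let $z$ range over a closed complex disc centred at $a$ on which $0<|\operatorname{Re}z|<1/2$. The function $v_z(s)=k_z(t+1,s)-k_z(t,s)$ is analytic in $z$ for almost every $s$.

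Differentiating (3) in $t$ gives
$$
v_z(s)=zs^{-z}\int_{s\vee t}^{t+1}u^z(u-s)^{z-1}\,du
$$
for $s<t$, and also for $t<s<t+1$ if $a>0$. In the remaining case, $a<0$ and $t<s<t+1$, both terms of (3) are positive for real $z$. Hence in all cases
$$
|v_z(s)|\le\frac{|z|}{|\operatorname{Re}z|}\,|v_{\operatorname{Re}z}(s)| .
$$
For real $x$ we have $\|v_x\|_{L^2}=1/c_{x+1/2}$. So $\|v_z\|_{L^2}$ is bounded on the disc, uniformly in $t$. Cauchy's formula and Minkowski's inequality give $\|v_{a'}-v_a\|_{L^2}\le C|a'-a|$ for $a'$ near $a$. The smoothness of $c_H$ completes the proof. ∎

**Lemma 3.** *If $A\in C^2[0,1]$, $A(0)=0$ and $\lambda\ge1$, then*
$$
\|A\|_{\mathcal H}\le C\lambda^{H+1/2}\big(\|A\|_{L^2}+\lambda^{-2}\|A''\|_{L^2}\big).
$$

**Proof.** By higher-order reflection and a cutoff, extend $A$ to a compactly supported $\bar A$ with $\|\bar A\|_{L^2}\le C\|A\|_{L^2}$ and $\|\bar A''\|_{L^2}\le C(\|A\|_{L^2}+\|A''\|_{L^2})$. If $\widehat A$ is the Fourier transform of $\bar A$, then $A(t)=\frac1{2\pi}\int(e^{itx}-1)\widehat A(x)\,dx$.

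The fBm has spectral density proportional to $|x|^{-2H-1}$. The Cauchy–Schwarz inequality therefore gives, for all finite linear combinations,
$$
\Big|\sum_jy_jA(s_j)\Big|^2\le C\,\Big\|\sum_jy_jB^H_{s_j}\Big\|_2^2\int|x|^{2H+1}|\widehat A(x)|^2dx .
$$
Thus $\|A\|_{\mathcal H}^2$ is at most a constant times the last integral. Now use $|x|^{2H+1}\le\lambda^{2H+1}(1+x^4/\lambda^4)$. ∎

### 2.3. Weighted quadratic variations of fractional Brownian motion

Put $N_k=m^H(4-4^H)^{-1/2}\Delta^{(2)}_{k,m}B^H$ and
$$
\Gamma_{m,\delta}=\Big(\frac1m\sum_{k=1}^m\ \sup_{(k/m-\delta)^+\le s\le k/m}|B^H_{k/m}-B^H_s|^2\Big)^{1/2}.
$$

**Lemma 4.** *Let $1/2<\mu<1$. There are random variables $\zeta_m$ such that, for all $\mu$-Hölder functions $w$,*
$$
\Big|\frac1m\sum_{k=1}^{m-1}w(k/m)(N_k^2-1)\Big|\le\big(|w(0)|+[w]_\mu\big)\zeta_m . \tag{5}
$$
*We have $\|\zeta_m\|_2\le Cm^{-1/2}$ and $\|\Gamma_{m,\delta}\|_2\le C\delta^H$, locally uniformly in $H$. Almost surely,*
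$$
\zeta_m=O\big(m^{-1/2}\sqrt{\ln\ln m}\big),\qquad \max_{m\le1/\delta}\Gamma_{m,\delta}=O\big(\delta^H\sqrt{\ln\ln(1/\delta)}\big).
$$

**Proof.** Let $m=2^i$, and let $\mathcal D_j$ be the family of half-open dyadic subintervals of $[0,1)$ of length $2^{-j}$. Set
$$
\zeta_m=\frac1m\sum_{j=0}^i2^{-j\mu}\sum_{I\in\mathcal D_j}\Big|\sum_{k\ge1:\,k/m\in I}(N_k^2-1)\Big| .
$$
Telescoping the step functions $w(2^{-j}\lfloor2^jt\rfloor)$, $0\le j\le i$, gives (5).

The standard Gaussian variables $N_k$ have correlations $O(|k-l|^{2H-4})$, so their covariance matrix has bounded operator norm. By the Hanson–Wright inequality [18], a sum of $n$ of the variables $N_k^2-1$ has $L^p$-norm at most $C(\sqrt{pn}+p)$ for $p\ge2$. Therefore
$$
\|\zeta_m\|_p\le\frac Cm\sum_{j=0}^i2^{j(1-\mu)}\big(\sqrt{pm2^{-j}}+p\big)\le C\big(\sqrt{p/m}+pm^{-\mu}\big).
$$
Minkowski's inequality, self-similarity and stationarity of increments give
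$$
\|\Gamma_{m,\delta}\|_p\le\delta^H\big\|\sup_{t\le1}|B^H_t|\big\|_p\le C\sqrt p\,\delta^H .
$$
Apply $\mathbf P(|Y|>e\|Y\|_p)\le e^{-p}$ to $\zeta_{2^i}$ with $p=2\ln i$, and to each $\Gamma_{m,2^{-j}}$, $m\le2^{j+1}$, with $p=3\ln j$. The almost sure bounds follow from the Borel–Cantelli lemma and the monotonicity of $\Gamma_{m,\delta}$ in $\delta$. ∎

## 3. The rate of convergence of estimators along arbitrary partitions

Let $X^\pi_t$ be the value of $X$ at the last point of $\pi\cap[0,t]$. Define
$$
Q_m=\sum_{k=1}^{m-1}\big(\Delta^{(2)}_{k,m}X^\pi\big)^2,\qquad V_m=\frac{m^{2H-1}}{4-4^H}\,Q_m .
$$

**Proposition 5.** *On $\{\Sigma>0\}$, for all $m$, all $\delta\le1$ and all $\pi$ with $|\pi|\le\delta$,*
$$
\big|V_m^{1/2}-\Sigma^{1/2}\big|\le\Lambda\big(1+\Sigma^{-1/2}\big)\Big(m^{-1/2}+\zeta_m+(m\delta)^H+m^H\Gamma_{m,\delta}\Big). \tag{6}
$$
*Here $\zeta_m$ corresponds to $\mu=\gamma$ under (M), and to $\mu=3/4$ under (A).*

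**Proof.** The quantity $V_m^{1/2}$ is a seminorm of the vector $(X^\pi_{k/m})_k$, bounded by $Cm^{H-1/2}$ times the Euclidean norm. Each $X^\pi_{k/m}$ equals $X_s$ for some $s\in[k/m-\delta,k/m]$. By the first inequality of Lemma 1, replacing $X^\pi$ by $X$ changes $V_m^{1/2}$ by at most $\Lambda m^H(\Gamma_{m,\delta}+\delta)$.

By the second inequality, replacing $\Delta^{(2)}_{k,m}X$ by $\sigma g(X_{k/m})\Delta^{(2)}_{k,m}B^H$ causes a further change of at most $\Lambda m^{-1/2}$. We are left with the square root of $m^{-1}\sum_kw(k/m)N_k^2$, where $w=\sigma^2g^2(X)$ and $[w]_\mu\le\Lambda$. By (5), this sum differs from $\Sigma$ by at most $\Lambda(\zeta_m+m^{-\mu})$. Finally, $|x^{1/2}-\Sigma^{1/2}|\le\Sigma^{-1/2}|x-\Sigma|$. ∎

Let $H_m$ be the second-order ratio statistic
$$
H_m=\frac12-\frac1{2\ln2}\ln\frac{Q_{2m}}{Q_m},
$$
projected onto $[0,1]$, with $H_m=1/2$ if $Q_mQ_{2m}=0$. For $h\in[0,1]$, let $m(h)$ be the largest power of two not exceeding $2\vee\delta^{-2h/(2h+1)}$. We estimate $H$ in two steps:
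$$
\bar H=H_{m(1/2)},\qquad \widehat H=H_{m(\bar H)} .
$$
This estimator uses only the data and $\delta$. When $H$ is known, we also put $\widehat\Sigma=V_{m(H)}$.

**Theorem 6.** *Assume (M) or (A). On $\{\Sigma>0\}$, as $\delta\to0$,*
$$
\sup_{|\pi|\le\delta}|\widehat H-H|=O_{\mathbf P}(\rho_\delta),\qquad
\sup_{|\pi|\le\delta}|\widehat H-H|=O\big(\rho_\delta\sqrt{\ln\ln(1/\delta)}\big)\quad\text{a.s.}
$$
*The same bounds hold for $\sup_{|\pi|\le\delta}|\widehat\Sigma-\Sigma|$. If $g>0$, the bounds in probability are locally uniform in $\theta$.*

**Proof.** Denote the right-hand side of (6) by $E_m$. It is measurable and does not depend on $\pi$. If $m=m_\delta\to\infty$ is deterministic and $m\le1/\delta$, Lemma 4 gives
$$
E_m=O_{\mathbf P}\big(m^{-1/2}+(m\delta)^H\big).
$$
The same bound holds almost surely with the extra factor $\sqrt{\ln\ln(1/\delta)}$.

Before projection, $H_m-H=-(2\ln2)^{-1}\ln(V_{2m}/V_m)$. Hence
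$$
|H_m-H|\le C\Sigma^{-1/2}(E_m+E_{2m})\qquad\text{if }E_m\vee E_{2m}\le\tfrac12\Sigma^{1/2}. \tag{7}
$$
Since $m(1/2)\asymp\delta^{-1/2}$, we get $\sup_\pi|\bar H-H|\ln(1/\delta)\to0$ a.s. So for small $\delta$ and every $\pi$, the number $m(\bar H)$ is one of the at most four powers of two in $[M/4,2M]$. For each of them, $m^{-1/2}+(m\delta)^H\le C\rho$ by (2). Now (7) gives the claims for $\widehat H$, and (6) gives those for $\widehat\Sigma$.

For local uniformity, the same $\gamma$ serves a whole neighbourhood of $\theta$, and $\Lambda$ is tight uniformly over that neighbourhood. If $g>0$, then $\Sigma^{-1}\le\Lambda$. The $L^2$-bounds of Lemma 4 then make both steps uniform in probability. ∎

## 4. A coupling of two solutions that meet in every short interval

In this section $g>0$, and $\theta=(H,\sigma)$ is fixed with $H\ne1/2$. For another value $\theta'=(H',\sigma')$ put
$$
r=r_\delta(\theta,\theta')=|H'-H|+\Big|\ln\frac{\sigma'M^{-H'}}{\sigma M^{-H}}\Big| . \tag{8}
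$$
We assume that $0<r\le\rho$ and that $\delta$ is small. Then $\theta'$ is close to $\theta$ and satisfies the same condition, (M) or (A). Constants do not depend on $\theta'$.

Choose $\ell=2^{-J}\in(\delta/4,\delta/2]$ and put $t_k=k\ell$. Let $W$ be a Wiener process with completed natural filtration $(\mathcal F_t)$. Build $B^H$ and $B^{H'}$ from $W$, and let
$$
D=\sigma'B^{H'}-\sigma B^H,\qquad D_t=0\ \text{ for }t\le0 .
$$

### 4.1. Bringing the two noises close

We first approximate $D$ by a Cameron–Martin path which is known one step in advance.

**Lemma 7.** *There is a process $A$ with $C^2$ paths on $[0,1]$ such that $A_0=0$, $A_t$ is $\mathcal F_{(t-\ell)^+}$-measurable, and*
$$
\big(\mathbf E\|A\|_{\mathcal H}^2\big)^{1/2}\le C\,\frac r\rho,\qquad \mathbf E\sup_{t\le1}|D_t-A_t|\le C\,\frac r\rho\,\delta^H .
$$

**Proof.** *Step 1: increments of $D$.* Put $\nu=H/4$ and $\omega(h)=h^H\max\{Mh,(Mh)^{-1}\}^\nu$. The ratio $R_h=\sigma'h^{H'}/(\sigma h^H)$ satisfies $|\ln R_h|\le r(1+|\ln Mh|)$. Hence $|R_h-1|\le Cre^{\nu|\ln Mh|}$ once $r\le\nu/2$. Homogeneity of the kernel and Lemma 2 give
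$$
\|D_{t+h}-D_t\|_2\le\sigma h^H\big(|R_h-1|+C|H'-H|\big)\le Cr\,\omega(h). \tag{9}
$$
Since $\omega$ increases, the final bound also holds for $t<0$.

*Step 2: decomposition into scales.* Take a smooth probability density $\phi$ supported in $[1,2]$. Put $\phi_j(t)=2^j\phi(2^jt)$ and $G_j=D*(\phi_j-\phi_{j-1})$. On $[0,1]$ we have $D*\phi_0=0$, so $D*\phi_J=\sum_{j=1}^JG_j$. For $j\le J$, the variable $G_j(t)$ is $\mathcal F_{(t-\ell)^+}$-measurable, and $G_j(0)=0$.

The kernel $\phi_j-\phi_{j-1}$ and its derivatives have integral zero. By (9), the centred Gaussian variables $G_j^{(i)}(t)$ satisfy
$$
\|G_j^{(i)}(t)\|_2\le C2^{ij}s_j,\qquad s_j=r\,\omega(2^{-j}),\quad i=0,1,2. \tag{10}
$$

For $h\le4\ell$, the right-hand side of (9) is at most $Cr\omega(\ell)(h/\ell)^{H-\nu}$. By Kolmogorov's criterion, the oscillation of $D$ on an interval of length $4\ell$ has $L^p$-norm at most $C_pr\omega(\ell)$. Also $\omega(\ell)\le C\delta^H\rho^{-1/4}$ by (2). Taking the maximum over $O(1/\ell)$ such intervals, with $p$ large and fixed, we obtain
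$$
\mathbf E\sup_{t\le1}|D_t-D*\phi_J(t)|\le C_p\,r\,\delta^H\rho^{-1/4}\ell^{-1/p}\le C\frac r\rho\,\delta^H . \tag{11}
$$

*Step 3: truncation.* We keep the coarse scales in full and only the large values of the fine scales. Put $q_j=2^j/M$. Let $\chi$ be smooth, with $\chi(x)$ between $0$ and $x$, $\chi(x)=0$ for $|x|\le1/2$, and $\chi(x)=x$ for $|x|\ge1$. Define $A=\sum_{j=1}^JA_j$, where
$$
A_j=\begin{cases}G_j,&q_j\le1,\\ \lambda_j\,\chi(G_j/\lambda_j),&q_j>1,\end{cases}
\qquad \lambda_j=s_jq_j^\nu .
$$
For $q_j>1$ we have $|G_j-A_j|\le\lambda_j=rM^{-H}q_j^{-H/2}$. These bounds sum to at most $CrM^{-H}=C(r/\rho)\delta^H$. Together with (11), this proves the second claim.

For $q_j\le1$, Lemma 3 with $\lambda=2^j$ and (10) give
$$
\big(\mathbf E\|A_j\|^2_{\mathcal H}\big)^{1/2}\le C2^{j(H+1/2)}s_j=CrM^{1/2}q_j^{1/2-\nu}.
$$
For $q_j>1$, both $A_j(t)$ and $A_j''(t)$ vanish unless $|G_j(t)|>\lambda_j/2$. This event has probability at most $2\exp(-q_j^{2\nu}/C)$. Moreover,
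$$
|A_j|\le|G_j|,\qquad |A_j''|\le C\big(|G_j''|+(G_j')^2/\lambda_j\big),\qquad \lambda_j\ge s_j .
$$
Lemma 3, (10) and the Cauchy–Schwarz inequality give
$$
\big(\mathbf E\|A_j\|^2_{\mathcal H}\big)^{1/2}\le CrM^{1/2}q_j^{1/2+\nu}\exp(-q_j^{2\nu}/C).
$$
The $q_j$ form a geometric progression, so the sum over all $j$ is at most $CrM^{1/2}=Cr/\rho$. ∎

### 4.2. Forcing a change of sign

**Lemma 8.** *There are $d_*>0$ and a Borel map $T$ preserving the standard Gaussian measure such that, almost everywhere, $T(T(x))=x$ and $d_*\le|T(x)-x|\le4$.*

**Proof.** For $k\ge0$ let $\mu_k$ be the Gaussian mass of $[k,k+1)$, and put $p_k=\mu_k-\mu_{k+2}+\mu_{k+4}-\cdots$. Then $p_k>0$ and $p_k+p_{k+2}=\mu_k$. Split $[k,k+1)$ into a left interval $L_k$ of mass $p_{k+2}$ and a right interval $R_k$ of mass $p_k$.

Let $T$ exchange $L_k$ and $R_{k+2}$ by the increasing measure-preserving bijection, and act symmetrically on the negative half-line. These points move by a distance between $1$ and $3$. On the remaining intervals $\pm R_0$ and $\pm R_1$, put $T(x)=-x$. These points move by a distance between $2\inf R_0>0$ and $4$. ∎

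Since $a=H-1/2\ne0$, the five functions
$$
1,\quad y,\quad y^2,\quad (2-y)^a,\quad (3-y)^a
$$
are linearly independent on $(0,1)$. Indeed, the last two have singularities at different points under analytic continuation. So we can choose $\psi\in C_c^\infty(0,1)$ with $\|\psi\|_{L^2}=1$ such that
$$
\int y^i\psi(y)\,dy=0\ \ (i=0,1,2),\qquad \Psi(2)=-\Psi(3)>0,\qquad\text{where }\Psi(x)=\int(x-y)_+^a\psi(y)\,dy. \tag{12}
$$
Thus $\Psi$ changes sign to the right of the support of $\psi$. This is impossible when $H=1/2$.

Let $\kappa\in(0,1/4]$ and $\varepsilon=\kappa\ell$. For $1\le k<2^J$ define
$$
\psi_k(s)=n_k\,\varepsilon^{-1/2}\Big(\frac s{t_k}\Big)^a\psi\Big(\frac{s-t_k}\varepsilon\Big),\qquad h_k=K_H\psi_k,\qquad I_k=[t_k+2\varepsilon,\ t_k+3\varepsilon].
$$
Here $n_k\in[1/2,2]$ is chosen so that $\|\psi_k\|_{L^2}=1$.

**Lemma 9.** *There are positive $c_0,C_0,\kappa_0$, depending only on $H$, with the following property. If $\kappa\le\kappa_0$ and $d_*\le|d_k|\le4$ for all $k$, then $S=\sum_kd_kh_k$ satisfies*
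$$
\sup_{t\le1}|S_t|\le C_0\varepsilon^H,\qquad \int_0^1|S_t|\,dt\le C_0\kappa\varepsilon^H .
$$
*At the two endpoints of every $I_k$, the function $S$ has opposite signs and modulus at least $c_0\varepsilon^H$.*

**Proof.** The function $h_k$ vanishes on $[0,t_k]$. Put $b=\varepsilon/t_k=\kappa/k$. By (3) and Fubini's theorem, for $x\ge0$,
$$
h_k(t_k+\varepsilon x)=c_Hn_k\varepsilon^H\Big[(1+bx)^a\Psi(x)-ab\int_0^x(1+by)^{a-1}\Psi(y)\,dy\Big]. \tag{13}
$$
Taylor's formula and the vanishing moments in (12) give
$$
|\Psi(x)|\le C(1+x)^{a-3},\qquad \Big|\int_0^x\Psi\Big|=\frac1{a+1}\Big|\int(x-y)_+^{a+1}\psi(y)\,dy\Big|\le C(1+x)^{a-2}.
$$
Since $|(1+by)^{a-1}-1|\le2by$, the integral in (13) is bounded by $C(b+(1+x)^{a-2})$. Therefore
$$
|h_k(t_k+\varepsilon x)|\le C\varepsilon^H\big((1+x)^{-3/2}+\kappa^2/k^2\big). \tag{14}
$$
For $t\in[t_k,t_{k+1}]$ it follows that
$$
\sum_{j<k}|h_j(t)|\le C\varepsilon^H\sum_{j<k}\Big(\frac{\kappa^{3/2}}{(k-j)^{3/2}}+\frac{\kappa^2}{j^2}\Big)\le C\kappa\varepsilon^H . \tag{15}
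$$
By (14), we also have $|h_k|\le C\varepsilon^H$ and $\int_{t_k}^{t_{k+1}}|h_k|\le C\kappa\ell\varepsilon^H$. This proves both bounds on $S$.

Finally, for $x\in\{2,3\}$, (13) and (15) give
$$
S_{t_k+\varepsilon x}=\varepsilon^H\big(c_Hn_kd_k\Psi(x)+O(\kappa)\big),
$$
uniformly in $k$. The last claim follows from (12). ∎

### 4.3. Construction of the coupling

With $A$ from Lemma 7 and $T$ from Lemma 8, put
$$
Z_k=\int\psi_k\,dW,\qquad d_k=T(Z_k)-Z_k,\qquad u=\sigma^{-1}K_H^{-1}A,
$$
$$
\widetilde W_t=W_t+\sum_kd_k\int_0^t\psi_k(s)\,ds+\int_0^tu_s\,ds .
$$
We write $\operatorname{TV}(P,Q)=\sup_E|P(E)-Q(E)|$.

**Lemma 10.** *The law of $\widetilde W$ is equivalent to Wiener measure, and their total variation distance is at most $Cr/\rho$. For $t\in[t_k+\varepsilon,t_{k+1}]$, the completed $\sigma$-field generated by $\widetilde W|_{[0,t]}$ equals $\mathcal F_t$.*

**Proof.** Let $W^{(k)}_t=W_t-W_{t_k}$ for $t\in[t_k,t_{k+1}]$. Put $Y^{(k)}=W^{(k)}+d_k\int_{t_k}^\cdot\psi_k$ for $k\ge1$, and $Y^{(0)}=W^{(0)}$.

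The process $W^{(k)}-Z_k\int_{t_k}^\cdot\psi_k$ is independent of $Z_k$, and $Y^{(k)}$ is obtained from $W^{(k)}$ by replacing $Z_k$ with $T(Z_k)$. So $Y^{(k)}$ is a Wiener process on this interval, independent of $\mathcal F_{t_k}$.

Since $\int\psi_k\,dY^{(k)}=T(Z_k)$ and $T$ is an involution, the same operation turns $Y^{(k)}$ back into $W^{(k)}$. The support of $\psi_k$ lies in $[t_k,t_k+\varepsilon]$. Hence, for $t\ge t_k+\varepsilon$, the restrictions of $W^{(k)}$ and $Y^{(k)}$ to $[t_k,t]$ determine each other.

By Lemma 7 and Section 2.2, $u|_{[0,t_{k+1}]}$ is $\mathcal F_{t_k}$-measurable. On $[t_k,t_{k+1}]$ we have
$$
\widetilde W-\widetilde W_{t_k}=Y^{(k)}+\int_{t_k}^\cdot u .
$$
The assertion about $\sigma$-fields now follows by induction on $k$.

It also follows that, given $\widetilde W|_{[0,t_k]}$, the next piece of $\widetilde W$ is a Wiener process shifted by a known Cameron–Martin function. The Cameron–Martin theorem, applied on each of the finitely many intervals, gives equivalence of the laws. By the chain rule, the relative entropy of the law of $\widetilde W$ with respect to Wiener measure is $\frac12\mathbf E\|u\|^2_{L^2}$. Pinsker's inequality and Lemma 7 give the stated bound. ∎

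Put $\widetilde B=\mathcal K\widetilde W$. By (4),
$$
\sigma\widetilde B-\sigma'B^{H'}=\sigma S+A-D,\qquad S=\sum_kd_kh_k. \tag{16}
$$
Let $X'$ solve (1) with the noise $\sigma'B^{H'}$, and let $\widetilde X$ solve (1) with the noise $\sigma\widetilde B$. The second solution is well defined because the law of $\widetilde B$ is equivalent to that of $B^H$. The law of $X'$ is $\mathbf P_{\theta'}$.

**Proposition 11.** *For every $\eta>0$ there are $\kappa,c,\delta_0>0$ such that, if $\delta\le\delta_0$ and $0<r\le c\rho$, then:*

1. *the law of $\widetilde X$ is equivalent to $\mathbf P_\theta$ and within total variation distance $\eta/4$ of it;*
2. *for $t\in\bigcup_kI_k$ and for $t=1$, the paths $X'|_{[0,t]}$ and $\widetilde X|_{[0,t]}$ generate the same completed $\sigma$-field;*
3. *with probability at least $1-3\eta/4$, the paths $X'$ and $\widetilde X$ meet in every $I_k$.*

**Proof.** Claim 1 follows from Lemma 10 if $c$ is small.

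Let $F(x)=\int_\xi^xdy/g(y)$. Since $g$ is positive and grows at most linearly, $F$ is a bijection of $\mathbb R$. The function $\bar f=(f/g)\circ F^{-1}$ is locally Lipschitz. By the chain rule for Riemann–Stieltjes integrals [13, Section 2.1], the processes $U'=F(X')$ and $\widetilde U=F(\widetilde X)$ satisfy
$$
U'_t=\int_0^t\bar f(U'_s)\,ds+\sigma'B^{H'}_t,\qquad \widetilde U_t=\int_0^t\bar f(\widetilde U_s)\,ds+\sigma\widetilde B_t . \tag{17}
$$
So $X'$, $B^{H'}$ and $W$ generate the same completed filtration. By equivalence of laws, so do $\widetilde X$, $\widetilde B$ and $\widetilde W$. Claim 2 follows from Lemma 10.

For claim 3, choose $R$ with $\mathbf P_\theta(\sup_t|F(X_t)|>R)\le\eta/4$. Let $L$ be a Lipschitz constant of $\bar f$ on $[-R-1,R+1]$. Fix $\kappa\le\kappa_0\wedge\frac14$ with $Le^LC_0\kappa\le c_0/4$. Consider the event
$$
\Omega_0=\Big\{\sup_t|\widetilde U_t|\le R,\quad (1+Le^L)\sup_t|A_t-D_t|\le\tfrac14\sigma c_0\varepsilon^H\Big\}.
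$$
By claim 1, its first condition fails with probability at most $\eta/2$. Since $\varepsilon\ge\kappa\delta/4$, Lemma 7 shows that the second fails with probability at most $\eta/4$ if $c$ is small.

Work on $\Omega_0$ and put $v=\widetilde U-U'$. Up to the first time that $|v|=1$, (16) and (17) give
$$
|v_t-(\sigma S_t+A_t-D_t)|\le L\int_0^t|v_s|\,ds\le Le^L\int_0^1|\sigma S_s+A_s-D_s|\,ds,
$$
where the second inequality is Gronwall's. By Lemma 9,
$$
|v_t-\sigma S_t|\le\tfrac12\sigma c_0\varepsilon^H . \tag{18}
$$
In particular, $|v_t|\le\sigma(C_0+c_0)\varepsilon^H<1$ for small $\delta$, so (18) holds on all of $[0,1]$. By Lemma 9 again, the continuous function $v$ changes sign in every $I_k$. ∎

## 5. The optimal rate of convergence under sampling at stopping times

Let $(\mathcal C_t)$ be the canonical filtration of $C[0,1]$.

**Definition 12.** A *stopping scheme* is a finite sequence $0=\tau_0<\tau_1<\dots<\tau_N\le1$ of stopping times of $(\mathcal C_{t+})$. The class $\mathcal T_\delta$ consists of the schemes whose diameter is at most $\delta$ on every path. The law of the data $(\tau_k,X_{\tau_k})_{k\le N}$ under $\mathbf P_\theta$ is denoted by $\mathbf P^\tau_\theta$.

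**Theorem 13.** *Assume (M) or (A), $g>0$ and $H\ne1/2$. For every $\eta>0$ there are $c,\delta_0>0$ with the following property. If $\delta\le\delta_0$ and $r_\delta(\theta,\theta')\le c\rho_\delta$, then some scheme $\tau\in\mathcal T_\delta$ with at most $4/\delta$ points satisfies*
$$
\operatorname{TV}\big(\mathbf P^\tau_\theta,\mathbf P^\tau_{\theta'}\big)\le\eta .
$$

**Proof.** We may assume that $\theta'\ne\theta$. Take the coupling of Proposition 11. Let $\vartheta_k$ be the first point of $I_k$ at which $X'=\widetilde X$, or $\max I_k$ if there is none.

For rational $q\in I_k$, claim 2 provides a set $E_q\in\mathcal C_q$ with $\{\vartheta_k\le q\}=\{X'\in E_q\}$ a.s. Put
$$
\tau'_k(x)=\inf\{q\in I_k\cap\mathbb Q:\ x\in E_q\}\wedge\max I_k .
$$
This is a stopping time of $(\mathcal C_{t+})$ with values in $I_k$, and $\tau'_k(X')=\vartheta_k$ a.s. In the same way we get a stopping time $\tilde\tau_k$ with values in $I_k$ such that $\tilde\tau_k(\widetilde X)=\vartheta_k$ a.s.

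We now merge the two rules into one. Let $E\in\mathcal C_\ell$ be the set of paths $x$ for which, along powers of two,
$$
m^{2H'-1}\sum_{1\le k<m\ell}\big(\Delta^{(2)}_{k,m}F(x)\big)^2\longrightarrow(4-4^{H'})\,\sigma'^2\ell .
$$
The drift in (17) contributes $O(1/m)$ to each second difference. Also $m^{-1}\sum_{k<m\ell}N_k^2\to\ell$ a.s., by the proof of Lemma 4. Hence $\mathbf P_{\theta'}(E)=1$ and $\mathbf P_\theta(E)=0$. By claim 1, $\widetilde X\notin E$ a.s.

Set $\tau_0=0$ and $\tau_k=\tau_k'\mathbf 1_E+\tilde\tau_k\mathbf 1_{E^c}$ for $1\le k<2^J$. These are stopping times, since $I_k\subset(\ell,1]$. There are $2^J<4/\delta$ points, and all gaps are at most $2\ell\le\delta$.

Almost surely, $\tau_k(X')=\tau_k(\widetilde X)=\vartheta_k$ for all $k$. By claim 3, the two paths therefore give identical data with probability at least $1-3\eta/4$. Claim 1 completes the proof. ∎

To state the main result, suppose that $f$, $g$ and $\xi$ are known. For a neighbourhood $\Theta$ of $\theta$, put
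$$
\mathcal R_\delta(z)=\sup_{\tau\in\mathcal T_\delta}\ \inf_{H^*}\ \sup_{\theta'\in\Theta}\ \mathbf P^\tau_{\theta'}\Big(|H^*-H'|\ge z\,\delta^{H'/(2H'+1)}\Big).
$$
The infimum is over all estimators, and they may depend on the scheme.

**Theorem 14.** *Assume (M) or (A), $g>0$ and $H\ne1/2$. For every sufficiently small neighbourhood $\Theta$ of $\theta$,*
$$
\lim_{z\to\infty}\limsup_{\delta\to0}\mathcal R_\delta(z)=0,\qquad
\lim_{z\to0}\liminf_{\delta\to0}\mathcal R_\delta(z)\ge\frac12 .
$$
*The same two relations hold for the estimation of $\sigma$ at the rate $\rho_\delta$ when $H$ is known.*

**Proof.** The first relation follows from Theorem 6. For $\sigma$, use $\widehat\sigma^2=\widehat\Sigma/\int_0^1g^2(X^\pi_s)\,ds$. The denominator equals $1$ under (A). Under (M) it differs from $\int_0^1g^2(X_s)\,ds$ by at most $\Lambda\delta^\gamma$, and $\delta^\gamma\le\rho$.

For the second relation, fix $\eta>0$ and take $c$ from Theorem 13. Put
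$$
H'=H+c\rho,\qquad \sigma'=\sigma M^{H'-H}.
$$
Then $r_\delta(\theta,\theta')=c\rho$, $\theta'\to\theta$, and $\delta^{H'/(2H'+1)}\le\rho$. For $z\le c/2$, no value of $H^*$ is at distance less than $z\rho$ from both $H$ and $H'$. Under the scheme of Theorem 13, the two error probabilities therefore sum to at least $1-\eta$. Thus $\mathcal R_\delta(z)\ge(1-\eta)/2$ for small $\delta$.

For $\sigma$, apply the same argument with $H'=H$ and $\sigma'=\sigma e^{c\rho}$. ∎

**Remark 15.** The loss in the exponent does not come from the unknown scale. The choice $\sigma'=\sigma$, $H'=H+c\rho/(1+\ln M)$ gives a lower bound of order $\rho_\delta/\ln(1/\delta)$ when $H$ is the only unknown. All these lower bounds concern the least favourable scheme; a particular scheme may allow a faster rate. We do not claim that the iterated logarithm in Theorem 6 is optimal.

The same proofs determine how much path dependence a uniform partition can tolerate.

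**Corollary 16.** *Assume (M) or (A), $g>0$ and $H\ne1/2$. Let $n$ run through the powers of two, and let $\beta>1$. Suppose that $X$ is observed at $0$ and at one stopping time in each interval $[k/n-n^{-\beta},\,k/n]$, $1\le k\le n$.*

*Then $H$ can be estimated at the rate $n^{-1/2}$, uniformly over these schemes and locally uniformly in $\theta$, if and only if*
$$
\beta\ge1+\frac1{2H}.
$$
*At equality, local uniformity is understood over $H'\ge H$. For smaller $\beta$, the optimal rate in the sense of Theorem 14 is $n^{-\beta H/(2H+1)}$.*

**Proof.** Put $\delta=n^{-\beta}$. Proposition 5 only requires an observation in $[k/m-\delta,k/m]$ for each $k$, so it holds here for all $m\le n$. Replace $m(h)$ by $m(h)\wedge(n/2)$ in the definition of $\widehat H$. The proof of Theorem 6 then gives the locally uniform error bound $O_{\mathbf P}(n^{-1/2}+\rho_\delta)$.

Conversely, each observation interval has length $\delta\ge2\ell$, so it contains some $[t_j,t_{j+1}]$ with $j\ge1$. From the scheme of Theorem 13, keep one such $\tau_j$ for each observation interval. Discarding data cannot increase the total variation distance, so the lower bound of order $\rho_\delta$ remains valid.

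Finally, $\rho_\delta\le n^{-1/2}$ exactly when $\beta\ge1+1/(2H)$. ∎

## 6. The case of Brownian motion

For $H\ne1/2$, Theorems 6 and 14 show that stopping times and arbitrary path-dependent times have the same worst-case rate. For $H=1/2$ the two rates differ. The first part of the next statement is classical (cf. [9], [15]).

**Proposition 17.** *Assume (A), and let $H=1/2$ be known.*

1. *Uniformly over $\tau\in\mathcal T_\delta$, we have $\sum_k(X_{\tau_k}-X_{\tau_{k-1}})^2=\sigma^2+O_{\mathbf P}(\delta^{1/2})$.*
2. *If the times in Definition 12 may be arbitrary Borel functions of the path, the optimal rate for $\sigma$, in the sense of Theorem 14, is $\delta^{1/4}$.*

**Proof.** 1. Let $\pi=\{\tau_0,\dots,\tau_N\}$. By Itô's formula and Doob's inequality,
$$
\mathbf E\Big(\sum_k(W_{\tau_k}-W_{\tau_{k-1}})^2-\tau_N\Big)^2=4\,\mathbf E\int_0^{\tau_N}(W_s-W^\pi_s)^2ds\le4\int_0^1\mathbf E\sup_{(s-\delta)^+\le y\le s}|W_s-W_y|^2\,ds\le16\delta .
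$$
Also $1-\tau_N\le\delta$. The drift changes the square root of the sum of squared increments by at most $\delta^{1/2}\sup_t|f(X_t)|$.

2. The upper bound is Theorem 6. For the lower bound take $H'=H=1/2$. Then (9) holds without Lemma 2, so Lemma 7 remains valid.

In (12), replace the points $2$ and $3$ by $1/3$ and $2/3$. This is possible because $1,y,y^2,\mathbf 1_{\{y<1/3\}},\mathbf 1_{\{y<2/3\}}$ are linearly independent. Put $I_k=[t_k+\varepsilon/3,\,t_k+2\varepsilon/3]$. Lemmas 9 and 10 and claims 1 and 3 of Proposition 11 hold with the same proofs, and claim 2 holds for $t=1$.

The meeting times are therefore Borel functions of either path. The proofs of Theorems 13 and 14 now apply with these functions in place of stopping times. ∎

## References

[1] J.-M. Bardet, P. R. Bertrand, A non-parametric estimator of the spectral density of a continuous-time Gaussian process observed at random times, *Scand. J. Stat.* 37 (2010).

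[2] A. Bégyn, Quadratic variations along irregular subdivisions for Gaussian processes, *Electron. J. Probab.* 10 (2005).

[3] C. Berzin, J. R. León, Estimation in models driven by fractional Brownian motion, *Ann. Inst. H. Poincaré Probab. Statist.* 44 (2008).

[4] A. Brouste, M. Fukasawa, Local asymptotic normality property for fractional Gaussian noise under high-frequency observations, *Ann. Statist.* 46 (2018).

[5] R. Cont, P. Das, Measuring the roughness of a signal, arXiv:2610.05457.

[6] P. Das, R. Łochowski, T. Matsuda, N. Perkowski, Level crossings of fractional Brownian motion, arXiv:2308.08274.

[7] M. Davis, J. Obłój, P. Siorpaes, Pathwise stochastic calculus with local times, *Ann. Inst. H. Poincaré Probab. Statist.* 54 (2018).

[8] L. Decreusefond, A. S. Üstünel, Stochastic analysis of the fractional Brownian motion, *Potential Anal.* 10 (1999).

[9] M. Fukasawa, Realized volatility with stochastic sampling, *Stochastic Process. Appl.* 120 (2010).

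[10] A. Gloter, M. Hoffmann, Estimation of the Hurst parameter from discrete noisy data, *Ann. Statist.* 35 (2007).

[11] M. Hairer, Ergodicity of stochastic differential equations driven by fractional Brownian motion, *Ann. Probab.* 33 (2005).

[12] J. Istas, G. Lang, Quadratic variations and estimation of the local Hölder index of a Gaussian process, *Ann. Inst. H. Poincaré Probab. Statist.* 33 (1997).

[13] K. Kubilius, Y. Mishura, The rate of convergence of estimate for Hurst index of fractional Brownian motion involved into stochastic differential equation, arXiv:1111.6711; *Stochastic Process. Appl.* 122 (2012).

[14] K. Kubilius, V. Skorniakov, On some estimators of the Hurst index of the solution of SDE driven by a fractional Brownian motion, arXiv:1507.07180.

[15] Y. Li, P. A. Mykland, E. Renault, L. Zhang, X. Zheng, Realized volatility when sampling times are possibly endogenous, *Econometric Theory* 30 (2014).

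[16] I. Norros, E. Valkeila, J. Virtamo, An elementary approach to a Girsanov formula and other analytical results on fractional Brownian motions, *Bernoulli* 5 (1999).

[17] D. Nualart, A. Răşcanu, Differential equations driven by fractional Brownian motion, *Collect. Math.* 53 (2002).

[18] M. Rudelson, R. Vershynin, Hanson–Wright inequality and sub-gaussian concentration, *Electron. Commun. Probab.* 18 (2013).

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[20] H. Yamagishi, Asymptotic expansion of a Hurst index estimator for a stochastic differential equation driven by fBm, arXiv:2407.02254.

[21] L. C. Young, An inequality of the Hölder type, connected with Stieltjes integration, *Acta Math.* 67 (1936).

[22] L. Zhang, P. A. Mykland, Y. Aït-Sahalia, A tale of two time scales: determining integrated volatility with noisy high-frequency data, *J. Amer. Statist. Assoc.* 100 (2005).
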